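\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\EE}{{\mathbb E}}
\newcommand{\CC}{{\mathbb C}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Eigenvalue distributions of Gaussian block matrices]
{The possible eigenvalue distributions of non-Hermitian Gaussian block matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all limit eigenvalue distributions of $n\times n$ matrices with independent, centered, block-identically distributed complex Gaussian entries, when the indices are divided into $o(n)$ classes and the variances are arbitrary. They are exactly the rotation invariant probability measures $\mu$ for which $\mu(\{|z|\leq\rho\})/\rho^2$ is nonincreasing in $\rho$. The same class is the weak closure of the Brown measures of tracial operator-valued circular elements. The restriction comes from a general inequality: if $x$ is a centered operator-valued Gaussian element of a tracial von Neumann algebra and $b$ is a coefficient, then the logarithm of the Fuglede--Kadison determinant of $\sqrt{t}\,b-x$ is concave in $t$. For self-adjoint $x$ we obtain sharp necessary conditions on the distribution, though not a classification.
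\end{abstract}

\maketitle

\section{Introduction}

Voiculescu [23] showed that a large matrix with i.i.d. complex Gaussian entries behaves like a circular operator. Shlyakhtenko [21] extended this to entries with unequal variances, using freeness with amalgamation. If the entries are independent and block-identically distributed ({\it i.b.i.d.}), the limits of the blocks are realized on a Hilbert space by the matricial circular systems of Lenczewski [17]. One purpose of such systems is to produce random matrix models for prescribed distributions. This was done in [16,17] for free Meixner laws and their non-Hermitian counterparts, by taking the partial trace over an {\it evanescent} block, one whose relative dimension tends to zero. These constructions lead to an inverse problem: which distributions have a Gaussian block model at all? We solve it for the eigenvalue distributions of non-Hermitian i.b.i.d. matrices.

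The direct problem, in which the variances are given, has been studied extensively. Block profiles were treated by Aljadeff, Renfrew and Stern [3], and large classes of irreducible profiles by Cook, Hachem, Najim and Renfrew [11,12]. If all variances are of order $1/n$, the limit has a positive density on a disc, as shown by Alt, Erd\H{o}s and Kr\"uger [4]; see [6] for correlated entries. Recently, Han and Song [14] treated all profiles with vanishing largest entry and bounded average row sum, and described the limits in terms of permanents. In these results the limit is given implicitly. The closest earlier restriction on its shape known to us is a lower bound for the density at the origin in terms of the spectral radius of a positive profile [12].

Let ${\mathcal Q}$ be the class of rotation invariant probability measures $\mu$ on $\CC$ such that
\begin{equation}\label{mono}
\rho\mapsto \frac{\mu(\{z:|z|\leq \rho\})}{\rho^2}\quad{\rm is\;nonincreasing\;on}\;(0,\infty).
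\end{equation}
Our main results are the following.
\begin{enumerate}
\item
A probability measure is the limit eigenvalue distribution of centered complex Gaussian i.b.i.d. matrices, with $o(n)$ index classes and arbitrary variances, if and only if it belongs to ${\mathcal Q}$ (Theorem 5.1). Thus a hole at the origin never occurs, whereas any number of annular gaps can occur. The variance matrices are not required to be symmetric.
\item
If $x$ is a centered Gaussian element over a subalgebra $B$ of a tracial von Neumann algebra, for instance a $B$-valued semicircular or circular element, and $\Delta$ is the Fuglede--Kadison determinant, then
$$
t\mapsto\log\Delta(\sqrt{t}\,b-x)
$$
is concave for every $b\in B$ (Theorem 3.1). Hence the Brown measure of $x$ satisfies \eqref{mono}. The algebra $B$ need not be commutative or finite dimensional, and the covariance may be degenerate.
\item
Every weak limit of distributions of such self-adjoint elements has density at most $1/(\pi|\lambda|)$ at $\lambda\neq0$. If it is carried by $\{0\}\cup\{a\leq|\lambda|\leq b\}$, where $0<a<b$, its atom at $0$ is at least $2ab/(a^2+b^2)$. Both bounds are attained (Section 6).
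\end{enumerate}
We do not classify the limit laws of Hermitian ensembles. For these, (2) and (3) are only necessary conditions.

The proof of (2) rests on an identity for the second derivative of the determinant. It uses the balanced polar decomposition of the solution of the Dyson equation, due to Ajanki, Alt, Erd\H{o}s and Kr\"uger [2,5]. To pass to matrices, we compare Gaussian determinants with permanents. This comparison is classical [8], it is the subject of [14] in the present context, and a related capacity formula for free determinants was found by Mai and Speicher [18]. We need an error term which does not depend on the variances, and we prove it here. Our models start from the block cyclic linearization of a product of Gaussian matrices [10], in which we alter the variances on an evanescent set of columns. For measures supported in the unit disc this change is invisible to the *-moments, yet it produces every such member of ${\mathcal Q}$.

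Section 2 contains the definitions and a parametrization of ${\mathcal Q}$. The concavity theorem is proved in Section 3. In Section 4, we compare eigenvalue distributions with Brown measures. In Section 5, we construct the models and obtain the classification. Section 6 deals with Hermitian ensembles and Kesten distributions.

\section{Block circular operators and Gaussian elements}

Throughout, $({\mathcal M},\tau)$ is a von Neumann algebra with a faithful normal tracial state, $\|x\|_2=\tau(x^*x)^{1/2}$ and $\Delta(x)=\exp\tau(\log|x|)$. For a probability measure $\mu$ on $\CC$, let
$$
F_{\mu}(t)=\mu(\{z:|z|^2\leq t\}).
$$
If $\mu$ has compact support, let $U_{\mu}(z)=\int\log|z-\lambda|^2\,d\mu(\lambda)$. Then
\begin{equation}\label{green}
\int\phi\,d\mu=\frac{1}{4\pi}\int_{\CC}\nabla^2\phi(z)\,U_{\mu}(z)\,d^2z
\end{equation}
for $\phi\in C^2_c(\CC)$, and
\begin{equation}\label{circle}
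\frac{1}{2\pi}\int_0^{2\pi}U_{\mu}(\sqrt{t}e^{i\varphi})\,d\varphi=\int\log\max(t,|\lambda|^2)\,d\mu(\lambda).
\end{equation}
The right derivative of \eqref{circle} at $t>0$ is $F_{\mu}(t)/t$. Therefore, \eqref{mono} holds if and only if \eqref{circle} is concave in $t$. The {\it Brown measure} $\mu_x$ of $x\in{\mathcal M}$ is defined by $U_{\mu_x}(z)=2\log\Delta(z-x)$, see [9]. For a matrix, it is the empirical eigenvalue distribution.

All complex Gaussian variables will have independent real and imaginary parts of equal variance. We write $[n]=\{1,\ldots,n\}$.

\begin{Definition}
{\rm Let $V=(v_{p,q})$ be an $r\times r$ matrix with nonnegative entries.
\begin{enumerate}
\item
Let $[n]=N_1\cup\ldots\cup N_r$ be a partition into nonempty classes, $n_p=|N_p|$ and $d_p=n_p/n$. A {\it Gaussian i.b.i.d. matrix} with profile $V$ is a matrix $Y$ with independent centered complex Gaussian entries such that
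$$
s_{i,j}:=\EE|Y_{i,j}|^2=v_{p,q}/n\quad{\rm for}\;i\in N_p,\;j\in N_q.
$$
We put $S=(s_{i,j})$ and $D={\rm diag}(d_1,\ldots,d_r)$.
\item
Let $P_1,\ldots,P_r\in{\mathcal M}$ be projections with sum $1$ and traces $d_p>0$, and let $c$ be a standard circular element which is *-free from them. We call
$$
\zeta(D,V)=\sum_{p,q}\sqrt{v_{p,q}}\,P_pcP_q
$$
a {\it block circular operator}.
\end{enumerate}}
\end{Definition}

The operators $P_pcP_q$ are the matricial circular operators of [17] with covariances $b_{p,q}=d_p$, taken in the tracial state $\sum_qd_q\Psi_q$. If $D$ and $V$ are fixed and $n\to\infty$, then $Y$ converges to $\zeta(D,V)$ in *-moments [23].

\begin{Definition}
{\rm Let $B\subseteq{\mathcal M}$ be a unital von Neumann subalgebra and let $E:{\mathcal M}\to B$ be the trace-preserving conditional expectation. We call $x\in{\mathcal M}$ a {\it Gaussian element over} $B$ if all $B$-valued free cumulants [22] of $x,x^*$ of order different from two vanish. In particular, $E(x)=0$. If also $E(xbx)=0$ for all $b\in B$, then $x$ is an {\it operator-valued circular element}.}
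\end{Definition}

Block circular operators are circular over the span of $P_1,\ldots,P_r$. Every sum $\sum_kA_k\otimes s_k$, with arbitrary complex matrices $A_k$ and free centered semicircular elements $s_k$, is Gaussian over the matrix algebra. Such sums describe Gaussian block matrices with correlated blocks.

For a nondecreasing function $w:(0,1)\to[0,\infty)$, let $\mu_w$ be the distribution of
$$
e^{i\varphi}\sqrt{y\,w(y)},
$$
where $y$ and $\varphi$ are independent and uniform on $(0,1)$ and $(0,2\pi)$. The circular law corresponds to $w=1$.

\begin{Proposition}
The class ${\mathcal Q}$ has the following properties.
\begin{enumerate}
\item
It is closed under weak convergence of probability measures.
\item
It consists exactly of the measures $\mu_w$. The measure $\mu_w$ is supported in the closed unit disc if and only if $w\leq1$.
\item
Every $\mu\in{\mathcal Q}$ is absolutely continuous on $\CC\setminus\{0\}$, with density at most $F_{\mu}(|z|^2)/(\pi|z|^2)$.
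\end{enumerate}
\end{Proposition}
{\it Proof.}
Write $F=F_{\mu}$. Condition \eqref{mono} says that $F(\kappa t)\geq\kappa F(t)$ for $t>0$ and $0<\kappa<1$. This passes to weak limits at points of continuity, and then everywhere by right continuity, which gives (1).

If $yw(y)\leq t$, then $\kappa y\,w(\kappa y)\leq\kappa t$, so $\mu_w\in{\mathcal Q}$. Conversely, let $\mu\in{\mathcal Q}$ and $T(y)=\min\{t\geq0:F(t)\geq y\}$. Then $F(\kappa T(y))\geq\kappa y$, that is, $T(\kappa y)\leq\kappa T(y)$. Thus $w(y)=T(y)/y$ is nondecreasing and $\mu=\mu_w$. Since $w(y)$ and $yw(y)$ have the same supremum, (2) follows.

Finally, $0\leq F(t')-F(t)\leq(t'-t)F(t)/t$ for $t'>t>0$. Hence $F$ is locally Lipschitz on $(0,\infty)$, and the density $F'(|z|^2)/\pi$ satisfies (3).
\hfill $\blacksquare$\\

\begin{Example}
{\rm Let $w=w_j$ on $((j-1)/\ell,j/\ell]$, where $0<w_1<\ldots<w_{\ell}$. Then $\mu_w$ has density $1/(\pi w_j)$ on the set $(j-1)w_j/\ell\leq|z|^2\leq jw_j/\ell$. Its support is the disjoint union of a disc and $\ell-1$ annuli.}
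\end{Example}

\section{Concavity of the determinant}

Let $X$ be a self-adjoint Gaussian element over $B$. Its covariance $\eta(a)=E(XaX)$ is a positive map on $B$, and traciality gives $\tau(\eta(a)a')=\tau(a\eta(a'))$. We write $\im b>0$ if $\im b$ is positive and invertible. For such $b\in B$, the element $G=G(b)=E((b-X)^{-1})$ satisfies $-\im G>0$ and the Dyson equation [15,22]
\begin{equation}\label{dyson}
b=G^{-1}+\eta(G).
\end{equation}
The next lemma comes from [2,5]. We include the proof to show that it needs no lower bound on $\eta$.

\begin{Lemma}
If $\im b>0$, then $G(b)=QuQ^*$, where $Q\in B$ is invertible, $u\in B$ is unitary, and the map $\Gamma(a)=Q^*\eta(QaQ^*)Q$ satisfies
$$
Q^*bQ=u^*+\Gamma(u),\qquad \tau(\Gamma(a)a')=\tau(a\Gamma(a')),\qquad\|\Gamma(a)\|_2\leq\|a\|_2
$$
for all $a,a'\in B$.
\end{Lemma}
{\it Proof.}
Let $W=-\im G$. Then $G=W^{1/2}(R-i)W^{1/2}$ with $R$ self-adjoint. Put
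$$
k=(1+R^2)^{-1/2},\qquad u=(R-i)k,\qquad Q=W^{1/2}k^{-1/2}.
$$
The first identity is \eqref{dyson} and the second follows from the symmetry of $\eta$. Since $\im u=-k$, the imaginary part of the first identity reads
$$
k-\Gamma(k)=Q^*(\im b)Q\geq0.
$$
Every self-adjoint element lies between two multiples of $k$, and $\Gamma$ is positive. Hence $\sup_j\|\Gamma^j(a)\|<\infty$ for every $a\in B$. If $\|a\|_2=1$, symmetry gives $\|\Gamma^j(a)\|_2^2\leq\|\Gamma^{2j}(a)\|_2$, and so
$$
\|\Gamma(a)\|_2\leq\|\Gamma^{2^j}(a)\|_2^{2^{-j}}.
$$
It remains to let $j\to\infty$.
\hfill $\blacksquare$\\

\begin{Theorem}
Let $x$ be a Gaussian element over $B$ and let $b\in B$. Then the function
$$
t\mapsto\log\Delta(\sqrt{t}\,b-x),
$$
with values in $[-\infty,\infty)$, is concave on $(0,\infty)$.
\end{Theorem}
{\it Proof.}
Suppose first that $x=X$ is self-adjoint and $\im b>0$. The function $L(s)=\log\Delta(sb-X)$ is smooth for $s>0$, and $L'(s)=\re\tau(bG(sb))$. Fix $s$, apply Lemma 3.1 to $sb$, and define $\beta,y\in B$ by
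$$
\beta=Q^*(sb)Q=u^*+\Gamma(u),\qquad s\frac{d}{ds}G(sb)=-QyQ^*.
$$
Then $sL'(s)=\re\tau(\beta u)$ and $s^2L''(s)=-\re\tau(\beta y)$. With $t=s^2$ and $\xi=(y+u)/2$, we get
\begin{equation}\label{second}
\frac{d^2}{dt^2}L(\sqrt{t})=\frac{s^2L''(s)-sL'(s)}{4t^2}=-\frac{\re\tau(\beta\xi)}{2t^2}.
\end{equation}

Let ${\mathcal L}(a)=u^*au^*-\Gamma(a)$. This map is symmetric for the bilinear form $\tau(aa')$. Differentiation of \eqref{dyson} along $s\mapsto sb$ gives ${\mathcal L}(y)=\beta$. Since ${\mathcal L}(u)=u^*-\Gamma(u)$, it follows that ${\mathcal L}(\xi)=u^*$. Therefore,
$$
\tau(\beta\xi)=\tau({\mathcal L}(y)\xi)=\tau(y{\mathcal L}(\xi))=\tau(u^*y).
$$
Multiplying ${\mathcal L}(\xi)=u^*$ by $u$ on both sides and using $y=2\xi-u$, we obtain
$$
u=\xi-u\Gamma(\xi)u,\qquad y=\xi+u\Gamma(\xi)u.
$$
The cross terms in $\tau(u^*y)$ have a purely imaginary sum, so \eqref{second} becomes
$$
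\frac{d^2}{dt^2}L(\sqrt{t})=-\frac{\|\xi\|_2^2-\|\Gamma(\xi)\|_2^2}{2t^2}\leq0.
$$

In the general case, let $\varepsilon>0$ and
$$
X=\left(\begin{array}{cc}0&x\\x^*&0\end{array}\right),\qquad
b_{\varepsilon}=\left(\begin{array}{cc}i\varepsilon&b\\b^*&i\varepsilon\end{array}\right).
$$
Then $X$ is a self-adjoint Gaussian element over $M_2(B)$ and $\im b_{\varepsilon}>0$. By the first part, the function
$$
\log\Delta(\sqrt{t}\,b_{\varepsilon}-X)=\tfrac12\,\tau\left(\log(|\sqrt{t}\,b-x|^2+t\varepsilon^2)\right)
$$
is concave in $t$. It decreases to $\log\Delta(\sqrt{t}\,b-x)$ as $\varepsilon\downarrow0$.
\hfill $\blacksquare$\\

\begin{Corollary}
The Brown measure of every Gaussian element satisfies \eqref{mono}. The Brown measure of every operator-valued circular element belongs to ${\mathcal Q}$. In particular, the latter has density at most $1/(\pi|z|^2)$ on $\CC\setminus\{0\}$.
\end{Corollary}
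{\it Proof.}
Take $b=e^{i\varphi}$ in Theorem 3.1 and average over $\varphi$. This shows that \eqref{circle} is concave. If $x$ is circular, then $e^{i\varphi}x$ and $x$ have the same *-distribution, so $\mu_x$ is rotation invariant. The density bound is Proposition 2.1(3).
\hfill $\blacksquare$\\

\section{Determinants of Gaussian block matrices}

Convergence in *-moments does not control eigenvalues, and the variances in our models will range over many orders of magnitude. We therefore need a comparison of $\mu_Y$ with $\mu_{\zeta(D,V)}$ which is uniform in $V$. We keep the notations of Definition 2.1(1) and put
$$
\delta=\frac1n\sum_{p=1}^{r}(1+\log n_p)\leq\frac rn\log\frac{en}{r}.
$$

\begin{Lemma}
Let $g$ be a standard complex Gaussian vector in $\CC^n$, let $A$ be a linear map from $\CC^n$ to a Hilbert space, and let $b$ be a vector in that space. If $Z=\EE\|Ag+b\|^2>0$, then
$$
\EE\log\|Ag+b\|^2\geq\log Z-7\|A\|^2/Z,
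$$
where $\|A\|$ is the operator norm.
\end{Lemma}
{\it Proof.}
We may assume that $Z=1$ and $\lambda=\|A\|^2>0$. In suitable orthonormal coordinates,
$$
W=\|Ag+b\|^2=\beta+\sum_i|\sqrt{\lambda_i}g_i+b_i|^2,
$$
where $\beta\geq0$ and $\max_i\lambda_i=\lambda$. For $s>0$, we have
$$
\EE e^{-sW}=e^{-s\beta}\prod_i\frac{e^{-s|b_i|^2/(1+s\lambda_i)}}{1+s\lambda_i}
\leq\min\left(e^{-s/(1+s\lambda)},\frac{1}{1+s\lambda}\right),
$$
since $\log(1+s\lambda_i)\geq s\lambda_i/(1+s\lambda)$. We insert this in
$$
-\EE\log W=\int_0^{\infty}(\EE e^{-sW}-e^{-s})\frac{ds}{s}.
$$
For $s\leq1/\lambda$, the first bound gives $\EE e^{-sW}-e^{-s}\leq\lambda s^2e^{-s/2}$, which contributes at most $4\lambda$. For $s\geq1/\lambda$, the geometric mean of the two bounds gives $\EE e^{-sW}\leq e^{-1/(4\lambda)}(s\lambda)^{-1/2}$. This contributes at most $2e^{-1/(4\lambda)}\leq8\lambda/e<3\lambda$.
\hfill $\blacksquare$\\

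\begin{Proposition}
Let $M$ be a square matrix with independent columns. Suppose that its nonconstant columns fall into $r$ classes, and that the $k_q$ columns of class $q$ have the form $a_j+C_qg_j$, with constant $a_j,C_q$ and independent standard complex Gaussian vectors $g_j$. Then
$$
\EE\log|\det M|^2\geq\log\EE|\det M|^2-7\sum_{q=1}^r\sum_{j=1}^{k_q}\frac1j.
$$
\end{Proposition}
{\it Proof.}
We use induction on $\sum_qk_q$. There is nothing to prove if this sum is zero or if $Z=\EE|\det M|^2$ is zero. Otherwise, fix $q$ with $k_q>0$ and let $R$ be the set of columns of class $q$. By multilinearity,
$$
\det M=\sum_{J\subseteq R}\omega_J((g_j)_{j\in J}),
$$
where each $\omega_J$ is a multilinear map with values in the $L^2$-space of the columns outside $R$. It is alternating, because all columns in $R$ involve the same matrix $C_q$. The summands are orthogonal. If $Z_J$ denote their second moments, then $Z=\sum_JZ_J$.

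Let $e_1$ be any unit vector and extend it to an orthonormal basis $(e_l)$. Write $e_I$ for the increasing tuple of basis vectors indexed by $I$. Then
$$
Z_J=|J|!\sum_{|I|=|J|}\|\omega_J(e_I)\|^2.
$$
If one of the arguments $g_i$ is replaced by $e_1$, the second moment becomes
$$
(|J|-1)!\sum_{|I|=|J|,\;1\in I}\|\omega_J(e_I)\|^2\leq Z_J/|J|.
$$
For $i\in R$, write $\det M=A_ig_i+b_i$, an affine function of $g_i$ with values in the $L^2$-space of all the other columns. By the last estimate and orthogonality,
$$
\sum_{i\in R}\|A_i\|^2\leq\sum_{i\in R}\sum_{J\ni i}\frac{Z_J}{|J|}\leq Z.
$$
Choose $i$ with $\|A_i\|^2\leq Z/k_q$. Lemma 4.1 gives
$$
\EE\log\EE(|\det M|^2\,|\,g_i)\geq\log Z-7/k_q.
$$
The inductive hypothesis, applied conditionally on $g_i$, now yields the assertion.
\hfill $\blacksquare$\\

The second moment will be expressed by a variational formula. Let
$$
h(x)=\int_{1-x}^1\log y\,dy=-x-(1-x)\log(1-x),\qquad0\leq x\leq1.
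$$
This function is concave and takes values in $[-1,0]$.

\begin{Definition}
{\rm A {\it circulation} is an $r\times r$ matrix $f=(f_{p,q})$ with nonnegative entries such that
$$
m_p:=\sum_qf_{p,q}=\sum_qf_{q,p}\leq d_p
$$
for every $p$. We write $x_p=m_p/d_p$ and, for $t>0$, we put
$$
\Phi(t,f)=\sum_pd_p\left((1-x_p)\log t+h(x_p)\right)+\sum_{p,q}f_{p,q}\log\frac{v_{p,q}d_qm_p}{f_{p,q}},
$$
$$
\Lambda_V(t)=\max_f\Phi(t,f).
$$
Terms with $f_{p,q}=0$ are zero, and terms with $f_{p,q}>0=v_{p,q}$ are $-\infty$. The maximum exists by upper semicontinuity and is at least $\Phi(t,0)=\log t$.}
\end{Definition}

\begin{Proposition}
For every $t>0$,
$$
\Lambda_V(t)\leq\frac1n\log\per(S+tI)\leq\Lambda_V(t)+2\delta.
$$
\end{Proposition}
{\it Proof.}
For the lower bound, we use Schrijver's inequality [20] in the form due to Gurvits (see [13]). It states that if $A$ has nonnegative entries and $P$ is doubly stochastic, then
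$$
\log\per A\geq\sum_{i,j}\left(P_{i,j}\log\frac{A_{i,j}}{P_{i,j}}+(1-P_{i,j})\log(1-P_{i,j})\right).
$$
Take $A=tI+S$. Given a circulation $f$, let $P=P'+P''$, where
$$
P'_{i,j}=\delta_{i,j}(1-x_p),\qquad P''_{i,j}=\frac{f_{p,q}}{nd_pd_q}
$$
for $i\in N_p$ and $j\in N_q$. This matrix is doubly stochastic. We apply the log-sum inequality to the first term, and the bound $(y\log y)'\leq1$ on $(0,1]$ to the second. It follows that the $(i,j)$ summand is at least
$$
P'_{i,j}\log\frac{t}{P'_{i,j}}+P''_{i,j}\log\frac{s_{i,j}}{P''_{i,j}}+(1-P'_{i,j})\log(1-P'_{i,j})-P''_{i,j}.
$$
These expressions add up to $n\Phi(t,f)$.

For the upper bound, we expand the permanent over principal submatrices of $S$. A submatrix with $k_p$ indices in each $N_p$ has permanent $\prod_qk_q!$ times the coefficient of $\prod_qy_q^{k_q}$ in $\prod_p(\sum_qv_{p,q}y_q/n)^{k_p}$. Thus
\begin{equation}\label{expansion}
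\per(S+tI)=\sum_{0\leq k_p\leq n_p}c(k)\prod_pt^{n_p-k_p}\prod_{j=0}^{k_p-1}\left(1-\frac{j}{n_p}\right),
\end{equation}
where $c(k)$ is the coefficient of $\prod_qy_q^{k_q}$ in $\prod_p(\sum_qv_{p,q}d_qy_q)^{k_p}$. Comparison with an integral gives
$$
\sum_{j=0}^{k_p-1}\log(1-j/n_p)\leq n_ph(k_p/n_p)+1+\log n_p.
$$

Suppose that $c(k)>0$ and put $m_p=k_p/n$. Let $K$ be the compact convex set of nonnegative matrices $f$ which have row sums $m_p$ and vanish where $V$ does. For all positive $y_1,\ldots,y_r$,
\begin{align*}
\frac1n\log c(k)&\leq\sum_pm_p\log\Big(\sum_qv_{p,q}d_qy_q\Big)-\sum_qm_q\log y_q\\
&=\max_{f\in K}\Big(\sum_{p,q}f_{p,q}\log\frac{v_{p,q}d_qm_p}{f_{p,q}}+\sum_q\Big(\sum_pf_{p,q}-m_q\Big)\log y_q\Big).
\end{align*}
The expression under the maximum is continuous and concave in $f$, and affine in $(\log y_q)$. By the minimax theorem, the infimum over $y$ can be taken inside, where it forces the column sums of $f$ to be $m_q$. Hence every term of \eqref{expansion} is at most $\exp(n\Lambda_V(t)+n\delta)$. There are $\prod_p(n_p+1)\leq\exp(n\delta)$ terms.
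\hfill $\blacksquare$\\

\begin{Theorem}
Let $Y$ be a Gaussian i.b.i.d. matrix and let $\zeta=\zeta(D,V)$. Then $U_{\mu_{\zeta}}(z)=\Lambda_V(|z|^2)$ for $z\neq0$, and
$$
\EE\left|\int\phi\,d\mu_Y-\int\phi\,d\mu_{\zeta}\right|\leq\|\nabla^2\phi\|_{L^1}\,\frac rn\log\frac{en}{r}
$$
for every $\phi\in C_c^2(\CC)$.
\end{Theorem}
{\it Proof.}
Let $t=|z|^2>0$. When a minor of $Y-z$ is fully expanded, different terms involve different sets of entries of $Y$, and so they are orthogonal. Consequently,
\begin{equation}\label{minors}
\EE|\det(Y-z)_{J,J'}|^2=\per(S+tI)_{J,J'}
\end{equation}
for all $J,J'\subseteq[n]$ of equal size. Put
$$
\Theta=\log|\det(Y-z)|^2-\log\per(S+tI).
$$
Then $\EE\Theta_+\leq\EE e^{\Theta}=1$, and $\EE\Theta\geq-7n\delta$ by Proposition 4.1. Thus $\EE|\Theta|\leq2+7n\delta\leq9n\delta$, and Proposition 4.2 gives
\begin{equation}\label{uniform}
\EE|U_{\mu_Y}(z)-\Lambda_V(t)|\leq11\delta.
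\end{equation}
Since $11<4\pi$, the second assertion follows from the first, \eqref{uniform} and \eqref{green}.

To prove the first assertion, let $\varepsilon>0$. Let $S_{\varepsilon}$ be the variance matrix for the profile $V_{\varepsilon}=(v_{p,q}+\varepsilon)$. We use the Cauchy--Binet formula, \eqref{minors} and the inequality $\varepsilon^{2k}\leq e^{n\varepsilon}k!(\varepsilon/n)^k$ to get
\begin{align*}
\EE\det(|Y-z|^2+\varepsilon^2)&=\sum_{k=0}^n\varepsilon^{2k}\sum_{|J|=|J'|=n-k}\per(S+tI)_{J,J'}\\
&\leq e^{n\varepsilon}\per(S_{\varepsilon}+tI).
\end{align*}
Now multiply all $n_p$ by a common integer which tends to infinity, keeping $D$ and $V$ fixed. Then $\delta\to0$. By convergence in *-moments, $n^{-1}\EE\log\det(|Y-z|^2+\varepsilon^2)$ tends to $\tau(\log(|\zeta-z|^2+\varepsilon^2))$. We bound it from below by \eqref{uniform}, and from above by Jensen's inequality and Proposition 4.2. This gives
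$$
\Lambda_V(t)\leq\tau(\log(|\zeta-z|^2+\varepsilon^2))\leq\varepsilon+\Lambda_{V_{\varepsilon}}(t).
$$
As $\varepsilon\downarrow0$, the functions $\Phi(t,\cdot)$ for $V_{\varepsilon}$ decrease to the one for $V$. They are upper semicontinuous on a compact set, so their maxima converge:
\begin{equation}\label{cont}
\Lambda_{V_{\varepsilon}}(t)\downarrow\Lambda_V(t).
\end{equation}
We conclude that $2\log\Delta(\zeta-z)=\Lambda_V(t)$.
\hfill $\blacksquare$\\

\begin{Remark}
{\rm Since $(a,b)\mapsto a\log(b/a)$ is concave, $\Phi$ is jointly concave in $(t,f)$. Hence $\Lambda_V$ is concave. For block circular operators with rational dimensions, this is a second proof of Corollary 3.1.}
\end{Remark}

\section{Cyclic models and the classification}

We now realize the measures $\mu_w$. The idea is to send every circulation through a long cycle of layers. One layer, of vanishing relative dimension, then carries as much of the circulation as any other. Its variances can be used to add a prescribed concave function of the total mass to $\Phi$.

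\begin{Definition}
{\rm Let $0<w_1\leq\ldots\leq w_{\ell}$ and let $L\geq2$. The associated {\it cyclic model} has $r=L\ell$ classes, labelled by $(a,j)\in{\mathbb Z}_L\times[\ell]$, each of dimension $1/(L\ell)$. Its only nonzero variances are
$$
v_{(a-1,i),(a,j)}=\left\{\begin{array}{ll}L&{\rm if}\;a\neq0\\Lw_j^L&{\rm if}\;a=0\end{array}\right.
$$
for $i,j\in[\ell]$. The classes with first coordinate $a$ form the {\it layer} $a$.}
\end{Definition}

\begin{Proposition}
Let $\zeta$ be the block circular operator of the cyclic model, and let $w$ be the step function equal to $w_j$ on $((j-1)/\ell,j/\ell]$. Then, for $z\neq0$,
$$
0\leq U_{\mu_w}(z)-U_{\mu_{\zeta}}(z)\leq\frac{1+\log\ell}{L}.
$$
\end{Proposition}
{\it Proof.}
Let $t=|z|^2$. Since $yw(y)$ is increasing, \eqref{circle} gives
\begin{equation}\label{target}
U_{\mu_w}(z)=\max_{0\leq\theta\leq1}\left((1-\theta)\log t+h(\theta)+\int_{1-\theta}^1\log w(y)\,dy\right).
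\end{equation}
By Theorem 4.1, we have to compare this with $\Lambda_V(t)$.

If $\Phi(t,f)>-\infty$, then $f$ only leads from each layer to the next one. Therefore, the sum of $m_p$ over a layer does not depend on the layer. Denote it by $\theta/L$, so that $x_p$ has average $\theta$ on every layer. Then
\begin{align*}
\Phi(t,f)={}&(1-\theta)\log t+\sum_pd_ph(x_p)\\
&+\sum_{p,q}f_{p,q}\log\frac{m_p}{\ell f_{p,q}}+\frac1{\ell}\sum_{j=1}^{\ell}x_{(0,j)}\log w_j.
\end{align*}
The first sum is at most $h(\theta)$, by concavity. The second is nonpositive, because each row of $f$ has at most $\ell$ nonzero entries. The third is at most $\int_{1-\theta}^1\log w$, because $w$ is nondecreasing and $0\leq x_{(0,j)}\leq1$. This proves the first inequality.

Conversely, given $\theta$, put $x_{(a,j)}=\theta$ for $a\neq0$, and let $x_{(0,j)}$ be the proportion of $((j-1)/\ell,j/\ell]$ which lies in $(1-\theta,1]$. Define
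$$
f_{p,q}=Lm_pm_q/\theta
$$
when $q$ lies in the layer following that of $p$, and $f_{p,q}=0$ otherwise. For $\theta=0$, take $f=0$. This is a circulation. The first sum is at least $h(\theta)-1/L$, and the third equals $\int_{1-\theta}^1\log w$. In the second sum, all terms vanish except those with $q$ in layer $0$. Since $f_{p,q}\leq m_p$, these add up to at least $-(\log\ell)/L$. Comparison with \eqref{target} gives the second inequality.
\hfill $\blacksquare$\\

\begin{Theorem}
For a probability measure $\mu$ on $\CC$, the following conditions are equivalent:
\begin{enumerate}
\item
$\mu\in{\mathcal Q}$,
\item
$\mu_{Y(n)}\to\mu$ weakly in probability for some $n\times n$ Gaussian i.b.i.d. matrices $Y(n)$ with $r(n)=o(n)$ classes,
\item
$\mu$ is a weak limit of Brown measures of block circular operators whose variances $v_{p,q}$ are all positive,
\item
$\mu$ is a weak limit of Brown measures of operator-valued circular elements.
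\end{enumerate}
If $\mu\in{\mathcal Q}$ is supported in the closed unit disc, then $Y(n)$ can be chosen so that all row and column sums of $S$ are at most $1$, $\max_{i,j}s_{i,j}\to0$, and $Y(n)$ converges in *-moments to the standard circular operator.
\end{Theorem}
{\it Proof.}
Clearly, (3) implies (4). By Theorem 4.1, so does (2). By Corollary 3.1 and Proposition 2.1(1), (4) implies (1).

Assume (1) and write $\mu=\mu_w$, with the convention $w(0)=0$. For $\ell\geq2$, consider the cyclic model with $L=\ell$ and
$$
w_j=\max\left(w\left(\tfrac{j-1}{\ell}\right),\tfrac1{\ell}\right),\qquad j\in[\ell].
$$
Let $\zeta_{\ell}$ be its operator and $w^{(\ell)}$ its step function. Since $w^{(\ell)}\to w$ almost everywhere, we have $\mu_{w^{(\ell)}}\to\mu$ weakly. Proposition 5.1 and \eqref{green} show that $\int\phi\,d\mu_{\zeta_{\ell}}\to\int\phi\,d\mu$ for all $\phi\in C_c^2(\CC)$. As $\mu$ is a probability measure, $\mu_{\zeta_{\ell}}\to\mu$ weakly. By \eqref{cont} and dominated convergence in \eqref{green}, each $\mu_{\zeta_{\ell}}$ is a weak limit of Brown measures with positive variances. This proves (3).

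For large $n$, put $\ell=\lfloor n^{1/3}\rfloor$ and let $n'$ be the largest multiple of $\ell^2$ not exceeding $n$. Let $Y(n)$ be the direct sum of the $n'\times n'$ Gaussian matrix of the above cyclic model and the zero matrix of size $n-n'$. It has at most $\ell^2+1=o(n)$ classes, and $n'/n\to1$. Theorem 4.1 gives (2).

Finally, suppose that $w\leq1$. Then the row and column sums of $S$ are at most $1$, and $s_{i,j}\leq\ell/n'\to0$. By Wick's formula, the odd *-moments of $Y(n)$ vanish, and a *-moment of order $2k$ is a sum over pairings of the letters $Y(n)$ with the letters $Y(n)^*$. Each pairing defines a connected directed graph with $k$ edges, which is a tree exactly when the pairing is noncrossing. Its contribution is $1/n$ times the sum, over all labellings of the vertices by $[n]$, of the product of $s_{i,j}$ over the edges.

If the graph is not a tree, summation along a spanning tree bounds the contribution by $\max_{i,j}s_{i,j}$. For a tree, fix the label of one vertex. The sum over the other labels is at most $1$, and it equals $1$ if the fixed label lies in a layer at cyclic distance greater than $k$ from layer $0$. The proportion of such labels tends to $1$. Hence the *-moment tends to the number of noncrossing pairings of this kind, which is the *-moment of the standard circular operator.
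\hfill $\blacksquare$\\

Correlations between blocks can destroy rotation invariance. However, they produce no new distributions of the moduli.

\begin{Corollary}
A probability measure $\nu$ on $[0,\infty)$ is a weak limit of distributions of $|z|$ under Brown measures of Gaussian elements if and only if $\nu([0,\rho])/\rho^2$ is nonincreasing in $\rho>0$.
\end{Corollary}
{\it Proof.}
Necessity follows from Corollary 3.1, as the condition is weakly closed. For sufficiency, apply Theorem 5.1 to the rotation invariant measure with radial part $\nu$.
\hfill $\blacksquare$\\

\begin{Remark}
{\rm We add two comments on the assumptions of Theorem 5.1.
\begin{enumerate}
\item
The condition $r(n)=o(n)$ cannot be relaxed to $r(n)\leq n/k$ for any fixed $k$. Indeed, place $L=n/k$ independent standard Gaussian $k\times k$ matrices along a cycle. The $L$-th powers of the eigenvalues are eigenvalues of the product of these matrices. Thus all moduli lie between the geometric mean of their smallest singular values and that of their largest ones. By the law of large numbers, both means have finite positive limits. Every limit point of the eigenvalue distributions therefore vanishes near $0$ and violates \eqref{mono}.
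\item
Han and Song [14] consider matrices $(\sqrt{s_{i,j}}\,\xi_{i,j})$, where the $\xi_{i,j}$ are i.i.d., centered, of unit variance, and satisfy a Dini-type condition on their L\'evy concentration function. They assume that $\max_{i,j}s_{i,j}\to0$ and that $n^{-1}\sum_{i,j}s_{i,j}$ is bounded. They show that the eigenvalue distribution is then asymptotically close to the Brown measure of $(\sqrt{s_{i,j}}\,c_{i,j})$, with *-free standard circular $c_{i,j}$. This matrix is a block circular operator. Combined with their theorem, our results show that all limit laws in that setting belong to ${\mathcal Q}$, and that every compactly supported member of ${\mathcal Q}$ occurs. Nothing else in this paper depends on [14].
\end{enumerate}}
\end{Remark}

\section{Hermitian ensembles and Kesten distributions}

Let ${\mathcal H}$ be the class of probability measures on ${\mathbb R}$ which are weak limits of distributions of self-adjoint Gaussian elements under $\tau$. It contains the limit laws of centered Hermitian Gaussian block matrices under the complete trace [21]. All its members are symmetric, since the odd moments of a Gaussian element vanish.

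\begin{Theorem}
If $\mu\in{\mathcal H}$ and $\im z>0$, then
$$
\re\int\frac{z^4}{(z^2-\lambda^2)^2}\,d\mu(\lambda)\geq0\quad and\quad\left|\int\frac{\lambda}{z-\lambda}\,d\mu(\lambda)\right|\leq1.
$$
In particular, $\mu$ has density at most $1/(\pi|\lambda|)$ on ${\mathbb R}\setminus\{0\}$.
\end{Theorem}
{\it Proof.}
Both integrands are bounded and continuous, so we may assume that $\mu$ is the distribution of a self-adjoint Gaussian element $X$. By symmetry,
$$
2\log\Delta(\sqrt{t}\,z-X)=\int\log|tz^2-\lambda^2|\,d\mu(\lambda).
$$
The first inequality says that the second derivative of this function at $t=1$ is nonpositive, which follows from Theorem 3.1. By Lemma 3.1 with $b=z$, the second integral equals $\tau(zG(z))-1=\tau(\Gamma(u)u)$, whose modulus is at most $1$. The density bound follows by Stieltjes inversion.
\hfill $\blacksquare$\\

The standard semicircle law attains the density bound at $\lambda=\sqrt2$. For commutative $B$, the bound with $2/\pi$ in place of $1/\pi$ follows from [1].

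\begin{Corollary}
If $\mu\in{\mathcal H}$ is carried by $\{0\}\cup\{\lambda:a\leq|\lambda|\leq b\}$, where $0<a<b$, then
$$
\mu(\{0\})\geq\frac{2ab}{a^2+b^2}.
$$
Equality is attained for all such $a$ and $b$.
\end{Corollary}
{\it Proof.}
Let $\nu$ be the image of $\mu$ under $\lambda\mapsto\lambda^2$. By Theorem 6.1, the function $t\mapsto\int\log|te^{i\varphi}-s|\,d\nu(s)$ is concave on $(0,\infty)$ for $0<\varphi<\pi$. As $\varphi\downarrow0$, it decreases to $K(t)=\int\log|t-s|\,d\nu(s)$, which is therefore concave too.

Choose $0<\alpha<a^2$ and $\beta>b^2$. Let $\sigma$ be the semicircle law on $[\alpha,\beta]$, let $R=(\beta-\alpha)/2$, and put $\psi(s)=\int\log|t-s|\,d\sigma(t)$. The formula for the Cauchy transform of $\sigma$ gives
$$
\psi''=\frac{2}{R^2}\;\;{\rm on}\;(\alpha,\beta),\qquad\psi''(0)=\frac{2}{R^2}\left(1-\frac{\alpha+\beta}{2\sqrt{\alpha\beta}}\right).
$$
The function $y\mapsto\int K(t+y)\,d\sigma(t)=\int\psi(s-y)\,d\nu(s)$ is concave and smooth near $0$. Hence $\int\psi''\,d\nu\leq0$, which means that $\nu(\{0\})\geq2\sqrt{\alpha\beta}/(\alpha+\beta)$. Now let $\alpha\to a^2$ and $\beta\to b^2$.

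For equality, take a Hermitian ensemble with two classes, zero diagonal blocks and $d_1/d_2=\kappa<1$. Its limit law has an atom of size $(1-\kappa)/(1+\kappa)$ at $0$. By the Marchenko--Pastur theorem [19], the rest of its support is $\{a\leq|\lambda|\leq b\}$ with $b/a=(1+\sqrt{\kappa})/(1-\sqrt{\kappa})$. This gives equality, and all pairs $a,b$ arise by scaling.
\hfill $\blacksquare$\\

In other words, no choice of variances or correlations makes the limit of a centered rectangular Gaussian block ensemble better conditioned than that of the i.i.d. ensemble of the same shape.

Recall that the Kesten distribution associated with $\beta_1,\beta_2>0$ is the symmetric law with Jacobi coefficients $(\beta_1,\beta_2,\beta_2,\ldots)$. Each of them has a Gaussian model under the partial trace over an evanescent block [16]. We can now say when the complete trace suffices. The factorization used below for sufficiency is an instance of the description in [7] of squares of symmetric freely infinitely divisible laws.

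\begin{Corollary}
The Kesten distribution associated with $(\beta_1,\beta_2)$ belongs to ${\mathcal H}$ if and only if $\beta_1\leq\beta_2$.
\end{Corollary}
{\it Proof.}
By scaling, let $\beta_2=1$, and put $\gamma=1-\beta_1$. If $z=u+1/u$ with $|u|<1$, the Cauchy transform of the Kesten law is $G(z)=u/(1+\gamma u^2)$. Thus $zG(z)-1=\beta_1u^2/(1+\gamma u^2)$. Letting $u\to1$ in Theorem 6.1 gives $\beta_1\leq|2-\beta_1|$, that is, $\beta_1\leq1$.

The case $\gamma=0$ is the semicircle law, so let $0<\gamma<1$. Let $p(\omega)$ be the Cauchy transform of the semicircle law with mean $1+\gamma$ and variance $\gamma$. It satisfies $\omega=1/p+1+\gamma+\gamma p$. Let $\nu$ be the free Meixner law whose Cauchy transform is
$$
G_{\nu}(\omega)=\frac{1}{\omega-(1-\gamma)-\gamma(1-\gamma)p}=\frac{p}{(1+\gamma p)^2}.
$$
Since $|p|\leq\gamma^{-1/2}$, this law is supported in $[(1-\sqrt{\gamma})^2,(1+\sqrt{\gamma})^2]$.

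Let $a\geq0$ have distribution $\nu$ and let $c$ be a standard circular element, *-free from $a$. The off-diagonal $2\times2$ matrix $X$ with entries $ca^{1/2}$ and $a^{1/2}c^*$ is a self-adjoint Gaussian element. The Cauchy transform $g$ of $X^2$ is determined near infinity by the Marchenko--Pastur equation [19], which can be written as
$$
s\,g(s)^2=G_{\nu}(1/g(s)),\qquad g(s)\sim1/s.
$$
Substituting $p=u^2$ shows that $g(z^2)=G(z)/z$ solves it. Hence $X$ has the Kesten distribution.
\hfill $\blacksquare$\\

\end{document}
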